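# Minimal n–2–n Encoders from a Sequence and Its Reverse

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Two sigmoidal hidden units solve the encoding problem of every size $n$, and one is too few when $n>2$. We give a four-step proof of sufficiency that uses no geometry, no algebraic identity and no inverse of the sigmoid. One hidden unit runs through a rapidly decreasing sequence of positive values, and the other runs through the same sequence backwards. Each output unit subtracts two ratios from 3. The only properties of the hidden activation that we use are that it is positive and takes arbitrarily small values. The price is output weights exponential in $n$. The argument also shows that two hidden units with a given activation function suffice for all $n$ if and only if that function takes infinitely many values.

## I Introduction

The encoding problem [1] asks a network to pass the $n$ rows of the identity matrix through a narrow hidden layer and recover them at the output. Kruglyak [2] showed that two hidden units are enough for any $n$. Phatak, Choi and Koren [3] proved this with a pyramid over a regular polygon, and showed that one unit fails for $n>2$. The shortest proofs known to us are folklore, and put the hidden codes on a circle or a parabola. They are the usual arguments that the identity matrix has sign-rank at most 3 (see [4] for background).

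These proofs all design a convex figure, fit it into the unit square, and invert the sigmoid to realize it. Is any of this needed?

We show that the figure, the fitting and the inversion can all be dropped. The condition $i=j$ is the conjunction of $i\ge j$ and $i\le j$, and each hidden unit can enforce one inequality. The device for combining them is borrowed from Pach and Tardos [5, Lemma 2.3], who used it for $\varepsilon$-nets: once coordinates are spread out geometrically, a single sum of ratios tests several upper bounds at once. Our contribution is to apply it to a sequence and its reverse, a pairing familiar from order dimension [6]. We have not seen this done for the encoder. No result of these papers is assumed below.

Section II fixes the model and Section III contains the proofs. Section IV compares the construction with the circle and the parabola, and Section V concludes.

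## II Topology

The model is that of [3]. An $n-m-n$ net has $n$ input units, $m\ge1$ hidden units and $n$ output units, with full connections between consecutive layers and no others. Weights and biases are arbitrary real numbers. The *resultant input* $u$ of a hidden or output unit is the weighted sum of its inputs minus its bias, and the unit emits

$$S(u)=\frac{1}{1+e^{-u}}. \tag{1}$$

An output unit is *on* if $S(u)\ge 1/2$, that is, if $u\ge0$. Otherwise it is *off*.

Pattern $i$ sets input unit $i$ to 1 and the other inputs to 0. We write $z_j(i)$ for the resultant input of output unit $j$ under pattern $i$. The net *solves the $n\times n$ problem* if output unit $j$ is on under pattern $i$ exactly when $i=j$.

## III Results

We begin with the lower bound. It is the monotonicity argument of [3] in condensed form, included for completeness.

**Theorem 1 :** *An $n-1-n$ net can solve the $n\times n$ problem if and only if $n\le2$.*

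**Proof :** Let $x_i$ be the hidden output under pattern $i$. If $n\ge3$, there are distinct $i,j,k$ with $x_i\le x_j\le x_k$. The resultant input of output unit $j$ is an affine function of the hidden output, so $z_j(j)\le\max\{z_j(i),z_j(k)\}$. If unit $j$ is on for its own pattern, it is therefore on for another one too.

For $n=2$, give the hidden unit weights $1,-1$ and bias 0, so that $x_1>1/2>x_2$. Let the output units have resultant inputs $x-1/2$ and $1/2-x$, where $x$ is the hidden output. For $n=1$, delete the second input and output units.

Q.E.D.

A single hidden unit thus lets output unit $j$ reject the patterns on one side of $j$ only. In the main theorem, a second hidden unit rejects those on the other side.

**Theorem 2 :** *For every positive integer $n$, some $n-2-n$ net solves the $n\times n$ problem. Moreover, it can be chosen with $z_j(j)=1$, and $z_j(i)<-1$ for all $i\ne j$.*

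**Proof :**

1. Since $S$ is positive and takes arbitrarily small values, we can choose $a_1,\dots,a_n$ in turn so that $S(a_{k+1})\le S(a_k)/4$.

2. Link input unit $i$ to the two hidden units with weights $a_i$ and $a_{n+1-i}$, and let both hidden biases be 0. Pattern $i$ then produces the hidden outputs $x_i=S(a_i)$ and $y_i=S(a_{n+1-i})$.

3. Give output unit $j$ the weights $-1/x_j$ and $-1/y_j$ and the bias $-3$, so that

$$z_j(i)=3-\frac{x_i}{x_j}-\frac{y_i}{y_j}. \tag{2}$$

4. If $i=j$, this equals 1. If $i<j$, the first ratio is at least 4, and if $i>j$, the second is. Both ratios are positive, so $z_j(i)<-1$ in either case.

Q.E.D.

For explicit weights, one may take $a_k=-\ln(4^k-1)$, which gives $S(a_k)=4^{-k}$. Output unit $j$ then has the integer weights $-4^j$ and $-4^{n+1-j}$, and (2) reads

$$z_j(i)=3-4^{\,j-i}-4^{\,i-j}. \tag{3}$$

The proof uses so little about $S$ that it extends to every hidden activation for which two units suffice for all $n$.

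**Theorem 3 :** *Let both hidden units use an arbitrary function $\sigma:\mathbb R\to\mathbb R$ in place of $S$, with the output units unchanged. Then $n-2-n$ nets solving the $n\times n$ problem exist for all $n$ if and only if $\sigma$ takes infinitely many values.*

**Proof :** Distinct patterns must produce distinct pairs of hidden outputs. If $\sigma$ takes only $r$ values, this forces $n\le r^2$.

Now let $\sigma$ take infinitely many values. We may replace $\sigma$ by $\tau=\pm(\sigma-c)$ for a constant $c$, since the output weights and biases can absorb this affine change. It suffices to find $a_1,\dots,a_n$ with every $\tau(a_k)$ positive and $\tau(a_{k+1})\le\tau(a_k)/4$. Steps 2–4 above then apply with $\tau$ in place of $S$.

If the range of $\sigma$ is bounded, let $c$ be an accumulation point of it. For one choice of sign, $\tau$ takes arbitrarily small positive values, and we choose $a_1,\dots,a_n$ in that order. If the range is unbounded, let $c=0$. For one choice of sign, $\tau$ takes arbitrarily large positive values, and we choose $a_n,\dots,a_1$ in that order.

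Q.E.D.

## IV Discussion

To make the comparison concrete, we recall the two folklore proofs. Each prescribes codes $(x_i,y_i)$ in the open unit square and realizes them with the input weights $S^{-1}(x_i)$ and $S^{-1}(y_i)$.

The *circle* proof, for $n\ge2$, takes $\phi_i=2\pi i/n$, $x_i=(2+\cos\phi_i)/4$ and $y_i=(2+\sin\phi_i)/4$. It picks a threshold $t$ strictly between $\cos(2\pi/n)$ and 1, and uses

$$z_j(i)=(4x_i-2)\cos\phi_j+(4y_i-2)\sin\phi_j-t=\cos(\phi_i-\phi_j)-t. \tag{4}$$

The *parabola* proof takes $x_i=i/(n+1)$ and $y_i=x_i^2$, and uses

$$z_j(i)=2j(n+1)x_i-(n+1)^2y_i-j^2+\tfrac12=\tfrac12-(i-j)^2. \tag{5}$$

Both proofs have three ingredients that the proof of Theorem 2 does without:

1. A curve is chosen and rescaled to fit the range of the sigmoid. In our proof the codes are values of $S$ from the outset.

2. The hidden outputs must take prescribed values, which relies on $S$ mapping onto $(0,1)$. Our step 1 asks only that each value be small enough, and needs neither continuity nor monotonicity.

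3. An identity is needed to rewrite $z_j(i)$ before its sign can be seen. In (2), the sign is read directly from the definition.

The parabola proof is already only a few lines long, so the gain over it lies in what must be known and checked, rather than in length. Theorem 3 reflects this gain: the same steps work for activations whose range contains no interval. The particular codes in (3) happen to lie on a hyperbola, but that fact plays no part in the proof.

The simplification has a cost. Our largest output weight is at least $4^{n-1}$ in magnitude, whereas the weights in (5) are $O(n^2)$. The model places no bound on weights, but the parabola is preferable when numerical precision is limited.

The margin in Theorem 2 does not depend on $n$. If all output weights and biases are multiplied by $\lambda>0$, every *on* output equals $S(\lambda)$ and every *off* output is below $1-S(\lambda)$. For example, $\lambda=\ln3$ meets the tolerances 0.75 and 0.25 for every $n$. The drift of the outputs toward 0.5 described in [3] is therefore avoidable when weights are unrestricted.

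The complementary problem, in which 0 and 1 are exchanged in all patterns, is covered as well. Replace each hidden unit's weights $w_1,\dots,w_n$ by their negatives and give it the bias $-\sum_k w_k$. Its resultant input under complemented pattern $i$ is again $w_i$. Negating all output weights and biases then exchanges *on* and *off*.

## V Conclusion

With unrestricted real weights, the least number of sigmoidal hidden units that solves the $n\times n$ encoding problem is two for every $n\ge3$. Sufficiency follows from one decreasing sequence, its reverse, and the sum of ratios in (2). The same argument shows that two hidden units suffice for all $n$ exactly when their activation function has infinite range.

## References

[1] D. E. Rumelhart and J. L. McClelland, *Parallel Distributed Processing, vol. 1: Foundations*. MIT Press, 1986.

[2] L. Kruglyak, "How to Solve the N Bit Encoder Problem with Just Two Hidden Units," *Neural Computation*, vol. 2, no. 4, pp. 399–401, 1990.

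[3] D. S. Phatak, H. Choi and I. Koren, "Construction of Minimal n–2–n Encoders for Any n," *Neural Computation*, vol. 5, no. 5, pp. 783–794, 1993.

[4] M. Göös, N. Harms, V. Imbach and D. Sokolov, "Sign-Rank of $k$-Hamming Distance is Constant," arXiv:2506.12022, 2025.

[5] J. Pach and G. Tardos, "Tight Lower Bounds for the Size of Epsilon-Nets," *Journal of the American Mathematical Society*, vol. 26, pp. 645–658, 2013. The lemma number refers to arXiv:1012.1240.

[6] B. Dushnik and E. W. Miller, "Partially Ordered Sets," *American Journal of Mathematics*, vol. 63, pp. 600–610, 1941.
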